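# Non-oscillation of mixed-integer optima under proportional grid refinement in subsonic networks of horizontal gas pipes

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the differential equations in a mixed-integer problem are discretized, the optimal decisions may keep changing as the grid is refined, even for analytic data. We prove that this cannot happen for stationary, uniformly subsonic gas flow in networks of horizontal pipes. We assume compact semialgebraic constraints, a continuous semialgebraic objective, a consistent Runge–Kutta method, and refinement of all pipes in fixed proportions. No constraint qualification, second-order condition, or restriction on the graph is needed. The integer feasible set is then eventually constant. If it is nonempty, the optimal values and the sets of minimizers converge at a power rate, although not necessarily to those of the exact problem. In pipe sizing, the number of changes of the optimal designs is bounded independently of lengths, diameters, costs, and demands. The proof shows that the $N$-step pipe map is definable in an o-minimal structure, with $1/N$ as one of its variables. An example with three pipes shows that the result fails if the grids are determined by a common maximal step length.

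**Keywords:** mixed-integer nonlinear programming, gas networks, grid refinement, o-minimal structures, Fatou coordinates

## 1. Introduction

Planning a gas network means taking discrete decisions, such as the choice of diameters or valve positions, subject to a differential equation on every pipe. A common procedure is to discretize these equations, solve the resulting mixed-integer nonlinear program (MINLP), and refine the grid until the answer stops changing.

Hante and Schmidt (2019) proved that the discretized optimal values tend to the exact one if second-order conditions hold and the integer feasible set equals the exact one on all fine grids. They also gave a pipe sizing instance in which the latter hypothesis fails and the answer settles at a wrong design. We ask a question that precedes their hypothesis: *does the answer have to settle at all?*

An expansion of the discretization error in powers of the step size determines the eventual sign of a constraint, unless all of its terms cancel. In that case the sign depends on a remainder that can oscillate; see Example 1. In a network, the errors of many pipes are combined at flows and pressures that themselves depend on the grid. Information on finitely many error terms does not exclude such cancellations.

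Earlier work on discretized gas networks avoids the issue by means of tolerances. Habeck, Pfetsch and Ulbrich (2019) use one-sided schemes to compute $\varepsilon$-optimal solutions, and Mehrmann, Schmidt and Stolwijk (2018) adapt models and grids until an $\varepsilon$-feasible point is reached. For parametric problems, oscillation can be excluded by o-minimality; see Ioffe (2009). That theory does not apply directly here. Each discretized gas problem is semialgebraic, but its size grows with the number of steps.

We show that the discretized pipe relations, for all numbers of steps, are fibers of a single set definable in the o-minimal structure $\mathbb R_{\mathcal G}$ of van den Dries and Speissegger (2000). This holds for horizontal pipes in a compact subsonic range and for every consistent Runge–Kutta method. For compact subanalytic problems and proportional refinement, we deduce that the integer feasible set stabilizes and that its number of changes is bounded uniformly in the data. If the problems remain feasible, their values and minimizers converge. To our knowledge, none of these conclusions was previously available without regularity assumptions.

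The tools come from complex iteration. The summability of the Fatou coordinates of a single parabolic germ is due to Écalle (1981); see also Dudko and Sauzin (2014). The closest analytic work is that of Fruchard and Schäfke (2001, 2015). They prove that solutions of difference equations with small step size are exponentially close, and they obtain Gevrey expansions for the derivative of a Fatou coordinate. Gevrey expansions alone do not exclude oscillation. The additional property that we prove for the pipe equation is that its discretization can be iterated indefinitely for complex step sizes in a sector wider than a half-plane.

Section 2 introduces the problems. Section 3 establishes the definability result, and Section 4 draws the consequences for MINLPs. Pipe sizing is treated in Section 5, and Section 6 lists what remains open.

## 2. Problem statement

Fix real numbers $0<k\le m$, $0<p^-<p^+$, and $0<\nu<1$. On a pipe scaled to unit length we consider

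$$
\frac{\mathrm dp}{\mathrm dt}=\frac{\beta}{m\,p^{m-1}(1-\kappa p^{-k})},\qquad t\in(0,1), \tag{1}
$$

with $\beta\in\mathbb R$, in the subsonic range

$$
K=\{(p,\kappa): p^-\le p\le p^+,\ 0\le\kappa\le\nu p^k\}.
$$

The Euler momentum equation studied by Hante and Schmidt (2019) is the case

$$
m=k=2,\qquad \kappa=\frac{c_0^2q^2}{\Omega^2},\qquad \beta=-\frac{\lambda c_0^2L\,|q|q}{\Omega^2D}. \tag{2}
$$

Here $q$ is the mass flow, $c_0$ the speed of sound, and $\lambda$ the friction factor. The pipe has length $L$, diameter $D$, and cross-sectional area $\Omega$. The number $\nu$ bounds the squared Mach number. Equation (1) also covers polytropic gases with exponent $\gamma$, for which $m=k=1+1/\gamma$, and wide horizontal canals with Chézy or Manning friction, for which $(m,k)=(4,3)$ or $(13/3,3)$.

We fix a real Runge–Kutta tableau $(a_{ij},b_i)$ with $\sum_i b_i=1$ and use $N$ equal steps. Put

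$$
h=\beta/N,\qquad \xi=\kappa p^{-k},\qquad \eta=hp^{-m}.
$$

The stage values of a step from $p$ are $p\,r_i$, where

$$
r_i=1+\eta\sum_j a_{ij}\psi(r_j),\qquad \psi(r)=\frac{r^{1-m}}{m(1-\xi r^{-k})}.
$$

For implicit methods we take, as usual, the solution that equals $(1,\dots,1)$ at $\eta=0$. The new value is $p\,(1+\eta\sum_i b_i\psi(r_i))$. In the variable $w=p^m$, and with $\alpha=k/m\in(0,1]$, the step therefore reads

$$
\Phi_h(w)=w+h\,\Theta(\kappa w^{-\alpha},h/w),\qquad \Theta(\xi,0)=\frac1{1-\xi}. \tag{3}
$$

By the implicit function theorem, $\Theta$ is holomorphic near $\{|\xi|<1\}\times\{0\}$ and real at real points. Sections 3 and 4 use only these properties of the method.

Choose $\nu_1\in(\nu,1)$ and $\bar\eta>0$ such that $\Theta$ is holomorphic near

$$
\mathcal B=\{|\xi|\le\nu_1,\ |\eta|\le\bar\eta\}
$$

and $\operatorname{Re}\Theta\ge1/2$ on $\mathcal B$. Write $w^\pm=(p^\pm)^m$.

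Let $\Gamma_N$ be the set of all $(p_{\rm in},p_{\rm out},\kappa,\beta)$ with $|\beta|/N\le\bar\eta w^-$ for which $N$ steps lead from $p_{\rm in}$ to $p_{\rm out}$ within $K$. This set is compact. Each step moves $w$ by at least $|h|/2$ in the same direction, so

$$
|\beta|\le 2w^+\quad\text{on }\Gamma_N. \tag{4}
$$

Let $\Gamma_\infty$ be the set of all tuples for which the exact solution of (1) leads from $p_{\rm in}$ to $p_{\rm out}$ within $K$.

Now let $A$ be a finite set of pipes and let $\mathcal Z\subset\mathbb Z^\ell$ be finite. The continuous variable $x\in\mathbb R^d$ contains a block $x_a=(p_{\rm in},p_{\rm out},\kappa,\beta)_a$ for each $a\in A$. All algebraic constraints, such as flow conservation, bounds, and (2), are collected in a set $X\subset\mathbb R^d\times\mathcal Z$. The exact problem is

$$
\varphi:=\min\{f(x,y): (x,y)\in X,\ x_a\in\Gamma_\infty\text{ for all }a\in A\}. \tag{5}
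$$

Given positive integers $\mu_a$, its approximation for $\tau=1/N$ is

$$
\varphi(\tau):=\min\{f(x,y): (x,y)\in X,\ x_a\in\Gamma_{\mu_aN}\text{ for all }a\in A\}. \tag{6}
$$

We call this *proportional refinement*. The setting of Hante and Schmidt (2019) corresponds to $\mu_a=1$.

Infeasible problems have the value $+\infty$. We write $\mathcal F_y$ and $\mathcal F_y(\tau)$ for the sets of feasible integer vectors of (5) and (6). The set of global minimizers of (6) is $\mathcal M(\tau)$, and $\mathcal M_y(\tau)$ is its projection to $\mathcal Z$.

**Assumption 1.** *The set $X$ is compact, $f\colon X\to\mathbb R$ is continuous, and both are globally subanalytic, for instance semialgebraic.*

For other analytic differential equations, such an assumption does not prevent oscillation.

**Example 1.** Minimize $y\in\{0,1\}$ subject to $z(1)\le1+y$, where $z(0)=0$ and

$$
z'=\operatorname{Re}\,(1+\tfrac12e^{2\pi it})^{-1}.
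$$

The aliasing formula for the trapezoidal rule (Trefethen and Weideman, 2014) shows that both Euler methods give $z_N=1/(1-(-2)^{-N})$. The optimal value is $0$ for odd $N$ and $1$ for even $N$.

## 3. Definability of the discretized pipe equation

"Definable" always means definable with parameters in $\mathbb R_{\mathcal G}$. This structure is o-minimal and polynomially bounded (van den Dries and Speissegger, 2000, Theorem A). We use the following facts.

**(D1)** Globally subanalytic sets are definable. So is every set described by a first-order formula in definable sets and functions.

**(D2)** A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in definable families. A definable function on $(0,\varepsilon)$ is constant or strictly monotone near $0$ (van den Dries, 1998, Chapter 3).

**(D3)** A definable function on $(0,\varepsilon)$ either vanishes near $0$ or is asymptotic to $c\tau^r$ as $\tau\searrow0$, with $c\ne0$ and $r\in\mathbb R$ (Miller, 1994).

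**(D4)** Let $\Pi\subset\mathbb C^2$ be an open polydisc with real center, and let $R>0$, $\phi\in(\pi/2,\pi)$, and $r>1$. For $j\ge0$ let $F_j$ be holomorphic on

$$
\Pi\times\big(\{0<|h|<R,\ |\arg h|<\phi\}\cup\{|h|<R/(j+1)\}\big),
$$

with $\sum_j r^j\sup|F_j|<\infty$. If $\sum_jF_j$ is real at real points with $h>0$, then it is definable on $Q\times(0,R']$ for every closed real box $Q\subset\Pi$ and every $R'<R$.

Up to affine changes of variables, (D4) is a special case of the definition of $\mathbb R_{\mathcal G}$; see also Padgett and Speissegger (2025, Section 4).

Below, powers and logarithms take their principal values, and $c,C$ denote positive constants that may change from line to line. We start with the lemma that uses the particular form of (1).

**Lemma 1.** *There are $\varepsilon,\eta_0,c>0$ and $\delta\in(0,\pi/12)$ with the following property. Let*

$$
U=\{\xi\in\mathbb C:\operatorname{dist}(\xi,[0,\nu])<\varepsilon\},\qquad
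S=\{0<|\eta|<\eta_0,\ |\arg\eta|<\tfrac\pi2+\delta\}.
$$

*For $(\xi,\eta)\in U\times S$, the sequence*

$$
w_0=1,\qquad w_{n+1}=w_n+\eta\,\Theta(\xi w_n^{-\alpha},\eta/w_n)
$$

*is defined for all $n$ and satisfies*

$$
(\xi w_n^{-\alpha},\eta/w_n)\in\mathcal B,\qquad |\arg w_n|\le\tfrac{2\pi}3,\qquad |w_n|\ge c\,(1+n|\eta|). \tag{7}
$$

**Proof.** For $\xi\in[0,\nu]$ and $\theta\in[0,\pi/2]$, consider

$$
\dot w=e^{i\theta}v(w),\qquad v(w)=(1-\xi w^{-\alpha})^{-1},\qquad w(0)=1. \tag{8}
$$

On the quadrant $\{\operatorname{Re}w\ge1,\ \operatorname{Im}w\ge0\}$, the number $\xi w^{-\alpha}$ has modulus at most $\nu$ and nonpositive imaginary part. Hence $v$ is bounded there, $\operatorname{Re}v\ge1/2$, and $\operatorname{Im}v\le0$. It follows that

$$
\operatorname{Re}(e^{i\theta}v)=\cos\theta\operatorname{Re}v-\sin\theta\operatorname{Im}v\ge0.
$$

On the real edge of the quadrant we have $v>0$, so $\operatorname{Im}(e^{i\theta}v)\ge0$. The quadrant is thus forward invariant. The solution exists for all $s\ge0$, and

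$$
\operatorname{Re}w(s)\ge1,\qquad \operatorname{Re}(e^{-i\theta}w(s))\ge s/2. \tag{9}
$$

By conjugation, (9) holds for all $|\theta|\le\pi/2$.

Choose $R\ge1$ such that $|w|\ge R$ and $|\xi|,|\eta|\le1$ imply $(\xi w^{-\alpha},\eta/w)\in\mathcal B$ and $|\Theta-1|\le1/4$ at this point.

With $\theta=\arg\eta$, the recursion is a consistent one-step method for (8) with step size $|\eta|$. Let $n_1=\lceil4R/|\eta|\rceil$. We compare it with the solution of (8) for the nearest parameters in $[0,\nu]\times[-\pi/2,\pi/2]$. By the discrete Gronwall inequality, the difference is at most $C(\varepsilon+\delta+\eta_0)$ for $n\le n_1$. For small $\varepsilon,\delta,\eta_0$, it follows from (9) that the arguments of $\Theta$ stay in $\mathcal B$ up to $n_1$ and that

$$
\operatorname{Re}w_n\ge\tfrac12\quad(n\le n_1),\qquad \operatorname{Re}(e^{-i\theta}w_{n_1})\ge R.
$$

In particular, $w_{n_1}$ lies in the convex cone

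$$
\{w\ne0:\ |\arg w|\le2\pi/3,\ |\arg w-\theta|<\pi/2\}.
$$

As long as $|w_n|\ge R$, the argument of $w_{n+1}-w_n$ differs from $\theta$ by at most $\arcsin(1/4)<\pi/12$. This increment therefore lies in the same cone, and it raises $\operatorname{Re}(e^{-i\theta}w_n)$ by at least $3|\eta|/4$. By induction, $w_n$ stays in the cone and $|w_n|\ge R+\frac34(n-n_1)|\eta|$ for all $n\ge n_1$. This proves (7). □

In the variables $(\xi,\eta)=(\kappa w^{-\alpha},h/w)$, the map $\Phi_h$ and its derivative $\Phi_h'$ become

$$
T(\xi,\eta)=(\xi u^{-\alpha},\eta/u)\ \text{ with }u=1+\eta\Theta,\qquad
J=1-\eta\,(\alpha\xi\,\partial_\xi\Theta+\eta\,\partial_\eta\Theta).
$$

We also need the adjoint method. The equation $v+\eta\Theta(\xi v^{-\alpha},\eta/v)=1$ has a unique solution near $1$, which we write as $v=1-\eta\Theta^*(\xi,-\eta)$. The function $\Theta^*$ has the same properties as $\Theta$ in (3). Its step satisfies $\Phi^*_{-h}=\Phi_h^{-1}$ when $|h/w|$ is small.

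We next construct the logarithm of an invariant density, using the classical limit of the derivatives of the iterates; compare Szekeres (1958). The repeated Cauchy estimate in part (c) is a device familiar from averaging theory (Neishtadt, 1984).

**Lemma 2.** *After decreasing $\varepsilon,\delta,\eta_0$, there are holomorphic functions $G^\pm$ on $U\times(\pm S)$, real at real points, such that*

*(a) $|G^\pm(\xi,\eta)|\le C(|\xi|+|\eta|)$;*

*(b) $G^\pm=\log J+G^\pm\circ T$ wherever both sides are defined;*

*(c) $|G^+-G^-|\le Ce^{-c/|\eta|}$ on $U\times(S\cap-S)$.*

**Proof.** Take constants for which Lemma 1 holds for both $\Theta$ and $\Theta^*$. Let $\eta_0$ be so small that $|u-1|\le1/2$ and $|J-1|\le1/2$ along all orbits. The bound on $\arg w_n$ then gives $T^n(\xi,\eta)=(\xi w_n^{-\alpha},\eta/w_n)$. Put

$$
G^+=\sum_{n\ge0}\log J\circ T^n.
$$

We have $|\log J|\le C|\eta|(|\xi|+|\eta|)$. By (7) and $\alpha\le1$, the $n$th term is at most

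$$
C(|\xi|+|\eta|)\,|\eta|\,(1+n|\eta|)^{-1-\alpha}.
$$

The series thus converges locally uniformly and satisfies (a) and (b). It is real at real points.

Let $G^*$ be the same series for the adjoint method, and set $G^-(\xi,\eta)=G^*(\xi,-\eta)$. If $T(\xi,\eta)=(\xi',\eta')$, then $T^*(\xi',-\eta')=(\xi,-\eta)$ and $J^*(\xi',-\eta')=1/J(\xi,\eta)$. Hence $G^-$ also satisfies (a) and (b).

For (c), note that $\Delta=G^+-G^-$ is bounded and invariant under $T$. Let $U'$ and $S'$ be defined with $\varepsilon/2,\delta/2,\eta_0/2$. There is $r_0>0$ such that, for all $(\xi,\eta)\in U'\times(S'\cap-S')$, the function

$$
g(w)=\Delta(\xi w^{-\alpha},\eta/w)
$$

is holomorphic and uniformly bounded on $|w-1|\le2r_0$.

Let $\Phi$ be the map (3) with $\kappa=\xi$ and $h=\eta$. Put $b=|\eta|\max_{\mathcal B}|\Theta|$ and $M(\varrho)=\max_{|w-1|\le\varrho}|g'(w)|$. Suppose that $|w-1|\le\varrho$ and $\varrho+3b\le r_0$. Since $g(\Phi(w))=g(w)$ and $0<|\Phi(w)-w|\le b$, the mean of $g'$ over the segment from $w$ to $\Phi(w)$ vanishes. Cauchy's estimate now yields

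$$
|g'(w)|\le b\max_{|z-1|\le\varrho+b}|g''(z)|\le\tfrac12M(\varrho+3b).
$$

Applying this $\lfloor r_0/(3b)\rfloor$ times gives $|g'(1)|\le Ce^{-c/|\eta|}$.

Let $E=(\alpha\xi\partial_\xi+\eta\partial_\eta)\Delta$, so that $g'(1)=-E(\xi,\eta)$. For $s\ge1$, the point $(\xi s^{-\alpha},\eta/s)$ remains in $U'\times(S'\cap-S')$. By (a), $\Delta$ tends to zero along this curve. Therefore

$$
|\Delta(\xi,\eta)|=\Big|\int_1^\infty E(\xi s^{-\alpha},\eta/s)\,\frac{\mathrm ds}s\Big|
\le C\int_1^\infty e^{-cs/|\eta|}\,\mathrm ds\le Ce^{-c/|\eta|}.
$$

Finally, we replace $U,S$ by $U',S'$. □

The next lemma is the Cauchy–Heine argument behind the Ramis–Sibuya theorem. We arrange it so that it gives the series in (D4), which go back to Tougeron (1994).

**Lemma 3.** *Let $\Pi$ be as in (D4), and let $\Sigma=\{0<|h|<\rho,\ |\arg h|<\pi/2+\delta'\}$ with $0<\delta'<\pi/2$. Let $F^\pm$ be bounded and holomorphic on $\Pi\times(\pm\Sigma)$ and real at real points. Suppose that $|F^+-F^-|\le Ce^{-c/|h|}$ on the overlap. Then there is $h_0>0$ such that $F^+$ is definable on $Q\times(0,h_0]$ and $F^-$ is definable on $Q\times[-h_0,0)$ for every closed real box $Q\subset\Pi$.*

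**Proof.** By symmetry it suffices to treat $F^+$. We suppress the variables in $\Pi$. Choose $\pi/2<\phi<\theta<\pi/2+\delta'$ and $0<\rho_1<\rho$, and put $R=\rho_1/4$. Let $\Lambda$ be the broken line from $\rho_1e^{i\theta}$ through $0$ to $\rho_1e^{-i\theta}$. It cuts the disc of radius $\rho_1$ into two sectors.

Let $0<|h|<R$ and $|\arg h|<\phi$. Apply Cauchy's formula to $F^+$ on the sector containing $h$, and Cauchy's theorem to $F^-(\zeta)/(\zeta-h)$ on the other sector. The vertex contributes nothing because $F^\pm$ are bounded. Adding the two identities gives

$$
F^+(h)=H(h)+\frac1{2\pi i}\int_\Lambda\frac{F^+(\zeta)-F^-(\zeta)}{\zeta-h}\,\mathrm d\zeta,
$$

where the contribution $H$ of the arcs is bounded and holomorphic for $|h|<R$.

Let $F_j$ be the part of the last term with $\rho_1/(j+2)\le|\zeta|\le\rho_1/(j+1)$. For these $\zeta$ we have

$$
|\zeta-h|\ge|\zeta|\sin(\theta-\phi)\ \text{ if }|\arg h|<\phi,\qquad
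|\zeta-h|\ge|\zeta|/2\ \text{ if }|h|<\frac R{j+1}.
$$

Thus $F_j$ is holomorphic on the domain in (D4) and bounded there by $Ce^{-cj/\rho_1}$. After adding $H$ to $F_0$, we can apply (D4) with $1<r<e^{c/\rho_1}$. □

**Theorem 1.** *There is a definable set $\Gamma\subset\mathbb R^4\times(0,1]$ whose fiber over $1/N$ equals $\Gamma_N$ for every integer $N\ge1$.*

**Proof.** For $\kappa\ge0$ let $W_\kappa$ be the half-line $\{w\ge w^-:\kappa\le\nu w^\alpha\}$. For $w,w'\in W_\kappa$ and small real $h\neq0$, define

$$
\omega(w)=\exp G^{\operatorname{sign}h}(\kappa w^{-\alpha},h/w)>0,\qquad
I(w,w',\kappa,h)=\int_w^{w'}\omega(s)\,\mathrm ds.
$$

For $h=0$ put $I=w'-w$.

*Step 1: $I$ is definable for $w,w'\le w^+$ and $|h|\le h_0$, for some $h_0>0$.* The set $K'=\{(p^m,\kappa):(p,\kappa)\in K\}$ is compact. Around a point $(w_*,\kappa_*)\in K'$ choose a polydisc $\Pi$ on which $\kappa w^{-\alpha}\in U$, $|\arg w|<\delta/2$, and $|w|>w^-/2$. By Lemma 2, the functions

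$$
F^\pm(w,\kappa,h)=\int_{w_*}^w\exp G^\pm(\kappa s^{-\alpha},h/s)\,\mathrm ds
$$

satisfy the hypotheses of Lemma 3 with $\delta'=\delta/2$ and $\rho=\eta_0w^-/2$.

The interiors of finitely many of the resulting boxes $Q$ cover $K'$. By the Lebesgue number lemma, every segment $[w,w']\times\{\kappa\}\subset K'$ can be cut into a fixed number of equal pieces, each contained in one box. On each piece the integral is a difference of two values of a definable function. This proves the claim.

*Step 2: $I$ counts the steps.* Decrease $h_0$ so that $h_0\le\bar\eta w^-$ and $\Theta^*$ is also positive at the real points concerned. Let $0<h\le h_0$. Then $\Phi_h$ maps $W_\kappa$ into itself, and Lemma 2(b) says that $\omega=\Phi_h'\cdot(\omega\circ\Phi_h)$. Hence $I(w,\Phi_h(w),\kappa,h)$ does not depend on $w$. As $w\to\infty$, we have $\omega(w)\to1$ by Lemma 2(a), and $\Phi_h(w)-w\to h$. It follows that

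$$
I(w,\Phi_h^n(w),\kappa,h)=nh\qquad\text{for all }n\ge0.
$$

The function $I$ is strictly increasing in its second argument, and the orbit is monotone. Thus, if $(p_{\rm in},\kappa),(p_{\rm out},\kappa)\in K$ and $0<\beta/N\le h_0$, then

$$
(p_{\rm in},p_{\rm out},\kappa,\beta)\in\Gamma_N
\iff I(p_{\rm in}^m,p_{\rm out}^m,\kappa,\beta/N)=\beta. \tag{10}
$$

For $-h_0\le\beta/N<0$, the same argument applies to $\Phi^*_{|h|}=\Phi_h^{-1}$ with the two ends exchanged, and again gives (10). For $\beta=0$, both sides of (10) mean $p_{\rm in}=p_{\rm out}$.

*Step 3: the set $\Gamma$.* Define $\Gamma$ by the conditions

$$
(p_{\rm in},\kappa),(p_{\rm out},\kappa)\in K,\qquad |\beta|\tau\le h_0,\qquad
I(p_{\rm in}^m,p_{\rm out}^m,\kappa,\beta\tau)=\beta.
$$

It is definable by Step 1. By (4) and (10), its fiber over $1/N$ is $\Gamma_N$ whenever $N\ge2w^+/h_0$. Each of the finitely many remaining sets $\Gamma_N$ is globally subanalytic, and we substitute it for the corresponding fiber. □

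**Remark 1.** For $\kappa=0$, the substitution $w=hz$ turns $\Phi_h$ into a fixed parabolic germ at infinity. The difference $G^+-G^-$ then encodes its Écalle–Voronin invariants, which obstruct analyticity at $h=0$. This is the reason for working in $\mathbb R_{\mathcal G}$ instead of subanalytic geometry.

## 4. Convergence of MINLPs with discretized pipe equations

We first record the usual consistency property.

**Lemma 4.** *If points of $\Gamma_N$ converge along a sequence $N\to\infty$, then their limit lies in $\Gamma_\infty$, and their grid values converge uniformly to the corresponding solution of (1).*

**Proof.** By (3) and (4), we have $h=O(1/N)$ and $(1-\kappa w_n^{-\alpha})(w_{n+1}-w_n)=h+O(h^2)$. Summation gives

$$
\int_{w_0}^{w_n}(1-\kappa w^{-\alpha})\,\mathrm dw=\beta\,\frac nN+O(1/N),
$$

uniformly for $n\le N$. The exact solutions are characterized by $\int_{w(0)}^{w(t)}(1-\kappa w^{-\alpha})\,\mathrm dw=\beta t$. Since $K$ is closed and the integrand is at least $1-\nu$ there, both claims follow. □

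**Theorem 2.** *Suppose that Assumption 1 holds, and let $\tau=1/N$ with $N\to\infty$ in Problem (6).*

*(a) There is a set $\mathcal Y\subseteq\mathcal F_y$ such that $\mathcal F_y(\tau)=\mathcal Y$ for all small $\tau$. The set $\mathcal M_y(\tau)$ is eventually constant as well.*

*(b) If $\mathcal Y\ne\emptyset$, then $\varphi(\tau)$ is eventually monotone and has a finite limit $\varphi_\infty\ge\varphi$. Either it is eventually constant, or $\varphi(\tau)-\varphi_\infty\sim c\tau^r$ with $c\ne0$ and $r>0$.*

*(c) If $\mathcal Y\ne\emptyset$, then $\mathcal M(\tau)$ converges in the Hausdorff distance, at a rate $O(\tau^r)$ for some $r>0$, to a compact set of feasible points of (5) with value $\varphi_\infty$. The lexicographically smallest minimizers converge, and so do their pressure profiles.*

*(d) If $\bar y\in\mathcal Z\setminus\mathcal Y$, then there are $c,r>0$ such that, for all small $\tau$,*

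$$
\sum_{a\in A}\operatorname{dist}(x_a,\Gamma_{\mu_aN})\ge c\tau^r\qquad\text{whenever }(x,\bar y)\in X.
$$

**Proof.** Extend Problem (6) to all real $\tau\in(0,1]$ by writing its pipe constraints as $(x_a,\tau/\mu_a)\in\Gamma$. By Theorem 1 and (D1), its feasible set, its infimum, and its set of minimizers depend definably on $\tau$. By (D2), a definable property of $\tau$ that holds at $1/N$ for infinitely many $N$ holds on a whole interval $(0,\varepsilon)$. We use this principle repeatedly.

(a) Apply the principle to the finitely many properties $\bar y\in\mathcal F_y(\tau)$ and $\bar y\in\mathcal M_y(\tau)$, where $\bar y\in\mathcal Z$. The inclusion $\mathcal Y\subseteq\mathcal F_y$ follows from the compactness of $X$ and Lemma 4.

(b) Near $0$, the function $\varphi(\cdot)$ is definable and bounded. By (D2) it is monotone there and hence converges. The asymptotic formula is (D3) applied to $\varphi(\tau)-\varphi_\infty$. Minimizers of (6) exist by compactness, and their cluster points are feasible for (5) by Lemma 4. Hence $\varphi_\infty\ge\varphi$.

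(c) By the principle, $\mathcal M(\tau)$ is nonempty and compact for all small real $\tau$. The functions $\chi_\tau=\operatorname{dist}(\cdot,\mathcal M(\tau))$ converge pointwise on $X$ by (D2). They are $1$-Lipschitz, so they converge uniformly. The Hausdorff distance between $\mathcal M(\tau)$ and $\mathcal M(\tau')$ equals $\max_X|\chi_\tau-\chi_{\tau'}|$. Hence the sets converge to the nonempty compact set

$$
\mathcal M_\infty=\{z\in X:\lim_{\tau\to0}\chi_\tau(z)=0\}.
$$

This set is definable, so (D3) gives the rate. Its points are feasible by Lemma 4 and have value $\varphi_\infty$ by continuity. The lexicographic minimum of $\mathcal M(\tau)$ is a bounded definable function of $\tau$ and therefore converges. Lemma 4 then gives the convergence of the profiles.

(d) We may assume that $(x,\bar y)\in X$ for some $x$. The infimum of the left-hand side over these $x$ extends to a definable function of $\tau$. By compactness it is positive at $\tau=1/N$ for all large $N$. Now apply (D3). □

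Part (d) excludes the mechanism of Example 1: a design that is rejected on infinitely many grids is rejected by a margin that is at least a power of the step size. Part (a) shows that the stability hypothesis $\mathcal F_y(\tau)=\mathcal F_y$ of Hante and Schmidt (2019) holds on all fine grids as soon as it holds on infinitely many.

The grid on which the last change occurs depends on the data. The number of changes can be bounded uniformly.

**Theorem 3.** *Let $(X^\sigma,f^\sigma)$ be a globally subanalytic family of problems satisfying Assumption 1, with fixed $A$ and $\mathcal Z$. The parameter set need not be bounded. There is a number $B$ such that, for every $\sigma$ and all positive integers $(\mu_a)$, the sequence*

$$
\big(\mathcal F_y(1/N),\,\mathcal M_y(1/N)\big),\qquad N=1,2,\dots,
$$

*changes its value at most $B$ times.*

**Proof.** In the extension used above, treat $\sigma$ and $(\mu_a)\in[1,\infty)^A$ as real parameters. For each $\bar y\in\mathcal Z$, the sets $\{\tau:\bar y\in\mathcal F_y(\tau)\}$ and $\{\tau:\bar y\in\mathcal M_y(\tau)\}$ form definable families. By (D2), each of them has at most $B'$ connected components, where $B'$ does not depend on the parameters. Along the monotone sequence $1/N$, membership in such a set changes at most $2B'$ times. We may take $B=4B'|\mathcal Z|$. □

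## 5. Case study: pipe sizing under grid refinement

Consider the pipe sizing problem of Hante and Schmidt (2019, Problem (13)). For each arc of a directed graph, one of finitely many diameters is selected at minimal total cost. The constraints are flow conservation, bounds on flows and pressures, continuity of pressure at the nodes, and the pipe equation (1) with the coefficients (2).

We assume that the pressure bounds lie in $[p^-,p^+]$, and we impose $\kappa\le\nu p^2$ at both ends of each pipe. By monotonicity, this condition then holds along the whole pipe. Cycles, vanishing flows, and unknown flow directions are allowed.

**Corollary 1.** *Fix the graph, the number of available diameters, the range $K$, and the discretization method of Section 2. There is a number $B$ such that, under proportional refinement, the sets of feasible and of optimal designs change at most $B$ times. It is independent of the lengths, diameters, friction factors, costs, supplies, demands, and bounds. In particular, the optimal value is eventually constant, possibly equal to $+\infty$.*

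**Proof.** Regard all these data, with one friction factor for each pipe and diameter, as the parameter $\sigma$. The algebraic constraints, including (2), and the objective are semialgebraic jointly in $\sigma$ and the variables. Each $X^\sigma$ is compact. Hence Theorem 3 applies. The last claim follows because the cost depends only on the design. □

The single-pipe instance of Hante and Schmidt (2019, Section 5) has $\varphi_\infty>\varphi$. The inequality in Theorem 2(b) can therefore be strict.

We finally show that proportional refinement cannot be replaced by the natural rule that prescribes a maximal step length $s$ and uses $\lceil L_a/s\rceil$ steps on pipe $a$.

**Example 2.** Join two nodes $u$ and $v$ by a pipe of length $2L$ and, in parallel, by a path of two pipes of length $L$. There is one available diameter, and all friction factors agree. The flow $2q>0$ enters at $u$ and leaves at $v$, and every arc has the flow bounds $[0,q]$. Thus every pipe carries the flow $q$. Fix the pressure $p_u$, and choose the data such that the exact solution satisfies the remaining pressure bounds and the subsonic condition strictly. The exact problem is feasible.

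Let $P_j$ be the outlet pressure of the long pipe after $j$ equal implicit Euler steps, and let $P_\infty$ be the exact outlet pressure. For $s=2L/j$, the long pipe delivers $P_j$ and the path delivers $P_{2\lceil j/2\rceil}$. For large $j$, the discretized problem is feasible if and only if these two pressures agree. This is the case for even $j$.

The function $2(p-\kappa/p)$ is strictly increasing, so each implicit Euler step satisfies

$$
\int_{p_{n+1}}^{p_n}2(p-\kappa/p)\,\mathrm dp>2(p_{n+1}-\kappa/p_{n+1})(p_n-p_{n+1})=|h|.
$$

Summation gives $P_j<P_\infty$, a one-sided bound of the kind used by Habeck, Pfetsch and Ulbrich (2019). Since $P_j\to P_\infty$, the sequence is not eventually constant. By Theorem 1 and (D2), it is eventually strictly monotone, so $P_j\ne P_{j+1}$ for large $j$.

Hence the discretized problem is feasible for all large even $j$ and infeasible for all large odd $j$.

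## 6. Conclusion

For stationary, uniformly subsonic flow in horizontal pipes and compact subanalytic data, proportional grid refinement always leads to a final set of feasible and of optimal integer decisions. If the problems remain feasible, then the optimal values, the sets of minimizers, and a selection of optimal states converge. Regularity assumptions are needed only to identify these limits with the solution of the exact problem.

The proof gives neither an explicit value of $B$ nor a test for whether the last change has occurred. It also does not cover sonic states, inclined pipes, or a pressure-dependent compressibility factor. With gravity, the imaginary-time orbits that correspond to (8) can be periodic, so the escape argument of Lemma 1 is not available. We do not know whether a network with inclined pipes can oscillate under proportional refinement.

## References

van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

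van den Dries, L. and Speissegger, P. (2000) The field of reals with multisummable series and the exponential function. *Proc. London Math. Soc.* **81**(3), 513–565.

Dudko, A. and Sauzin, D. (2014) The resurgent character of the Fatou coordinates of a simple parabolic germ. *C. R. Math. Acad. Sci. Paris* **352**, 255–261.

Écalle, J. (1981) *Les fonctions résurgentes, II*. Publications Mathématiques d'Orsay.

Fruchard, A. and Schäfke, R. (2001) Analytic solutions of difference equations with small step size. *J. Difference Equ. Appl.* **7**, 651–684.

Fruchard, A. and Schäfke, R. (2015) Composite asymptotic expansions and difference equations. *ARIMA* **20**. doi: 10.46298/arima.1986.

Habeck, O., Pfetsch, M. E. and Ulbrich, S. (2019) Global optimization of mixed-integer ODE constrained network problems using the example of stationary gas transport. *SIAM J. Optim.* **29**(4), 2949–2985.

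Hante, F. M. and Schmidt, M. (2019) Convergence of finite-dimensional approximations for mixed-integer optimization with differential equations. *Control and Cybernetics* **48**(2).

Ioffe, A. D. (2009) An invitation to tame optimization. *SIAM J. Optim.* **19**(4), 1894–1917.

Mehrmann, V., Schmidt, M. and Stolwijk, J. J. (2018) Model and discretization error adaptivity within stationary gas transport optimization. *Vietnam J. Math.* **46**, 779–801.

Miller, C. (1994) Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.* **122**, 257–259.

Neishtadt, A. I. (1984) The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* **48**, 133–139.

Padgett, A. and Speissegger, P. (2025) Definability of complex functions in o-minimal structures. arXiv:2506.15119.

Szekeres, G. (1958) Regular iteration of real and complex functions. *Acta Math.* **100**, 203–258.

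Tougeron, J.-C. (1994) Sur les ensembles semi-analytiques avec conditions Gevrey au bord. *Ann. Sci. École Norm. Sup.* **27**, 173–208.

Trefethen, L. N. and Weideman, J. A. C. (2014) The exponentially convergent trapezoidal rule. *SIAM Rev.* **56**(3), 385–458.
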